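# Rounding for Matroid Intersection with Concentration for All Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependent rounding turns a fractional solution into a random feasible set whose statistics stay close to their means. For the intersection of two matroids, such guarantees are known for linear statistics. We obtain them for all Lipschitz functions. Our scheme scales every marginal by $1-\epsilon$ and satisfies the Bernstein inequality of independent rounding, up to an optimal factor $O(1/\epsilon)$ in the exponent. The same method rounds any $0/1$ polytope with exact marginals and yields Talagrand's inequality, losing only the length of the longest edge. We also prove that the known route to such bounds, negative regression, is unavailable even for one matroid.

## 1 Introduction

Many algorithms compute a fractional point and then have to act on a feasible set of *atoms*. A *randomized rounding scheme* (RRS) draws this set so that each atom appears with a prescribed probability. Sankararaman and Slivkins [SS18] made an RRS an interchangeable component of their algorithm for semi-bandits with knapsacks. They need its output to concentrate across atoms as if the atoms were independent, and they derive this from negative correlation.

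That approach has two limits. It controls only linear functions of the chosen set. It also stops at matroids: the midpoint of the two perfect matchings of a $4$-cycle has no negatively correlated rounding. This paper removes both limits.

**Our contributions.** Let $x$ lie in the intersection of two matroid polytopes, and let $\epsilon\in(0,\frac12]$. We construct a random common independent set $Y$ with $\mathbb E[Y]=(1-\epsilon)x$ and the following property. If adding or removing atom $a$ changes a function $F$ by at most $c_a\le1$, then

$$\Pr\big[\,|F(Y)-\mathbb E F(Y)|\ge t\,\big]\le 2\exp\left(-\frac{\epsilon\,t^2}{80\,(4\sum_a x_ac_a^2+t)}\right).\tag{1}$$

One distribution serves all $F$. Neither the rank nor the number of atoms appears, and the dependence on $\epsilon$ is optimal. The constants $c_a$ may also depend on $Y$, which gives dimension-free variance and upper-tail bounds for submodular and convex functions.

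For an arbitrary action set we keep the marginals exact. The loss is then the largest Hamming length of an edge of its polytope, which is optimal for *every* action set. In this setting we also obtain Talagrand's convex distance inequality.

Finally, we exhibit a rank-$4$ matroid and a point that no scheme rounds with negative regression. In particular, swap rounding and pipage rounding lack this property, which answers part of a question in [DLL+23].

**Challenges and techniques.** We output the optimum of a random linear objective drawn from a log-concave density. Prékopa's theorem reduces concentration to a stability question: how much can an adversary gain by perturbing the objective slightly? For two matroids, a small perturbation can move the optimum along a long exchange cycle. We give each atom two low-probability *twins*, which let a cycle start or end at that atom, and show that the cheapest cycle through any atom is then short on average. A finite perturbation activates many interacting cycles. We handle these by a descent through the faces of a cone, along which the conditional law of the objective stays explicit.

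**Rounding using prior work.** The closest result is by Chekuri, Vondrák and Zenklusen [CVZ11]. They achieve marginals $(1-\epsilon)x$ and Chernoff bounds for linear functions, for matroid intersection and for matchings. Their theorem is still used in recent applications [AMP+26]. We are not aware of an earlier bound for general Lipschitz functions over matroid intersection.

For one matroid, swap and pipage rounding also give submodular lower tails and matrix Chernoff bounds [CVZ10, HO14]. The maximum-entropy distribution concentrates Lipschitz functions, with the rank as variance proxy [CGM21]. Lipschitz concentration also follows from stochastic covering [PP14, AP21] or negative regression [GV18], and Theorem 4 rules out both for general matroids. Talagrand's inequality is known for cardinality constraints [AP21].

**Related work.** The probabilities assigned by our basic scheme are the Wachspress coordinates of the polytope [War96], in the polar-volume form of [JSWD05]. For cardinality constraints they give Sampford sampling [Sam67]; see [NPS21] for extensions of that design. Izmestiev [Izm10] derived a spectral gap for these weights from Minkowski's inequality. Our use of Prékopa's theorem follows [Mau91, BL00], and the count in Lemma 9 is borrowed from iterated rounding [LRS11]. Kahn and Kayll [KK97] prove approximate independence for hard-core distributions on matchings with slack. Concentration for iterated rounding and for contention resolution is studied in [Ban19] and [AAM+26].

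**Discussion.** Our results concern the rounding step, and we claim no new regret bound. We leave open whether (1) holds for non-bipartite matchings, and whether Talagrand's inequality holds with loss $O(1/\epsilon)$ for matroid intersection. Theorem 4 does not address negative association [QS22].

## 2 Our model and preliminaries

There is a set $\mathcal A$ of $n$ atoms and an action set $\mathcal F\subseteq2^{\mathcal A}$. We identify sets with binary vectors and write $P=\operatorname{conv}\mathcal F$. For a vector $b$ and a set $A$, let $b(A)=\sum_{a\in A}b_a$.

**Combinatorial constraints.** We use two standard facts [Sch03, LRS11]. Let $M_1,M_2$ be matroids with rank functions $r_i$ and polytopes $P_i=\{y\ge0: y(A)\le r_i(A)\ \forall A\}$.

- The convex hull of their common independent sets is $P_1\cap P_2$ (Edmonds). Linear functions can be maximized over it in polynomial time, given independence oracles.
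- At any point of $P_i$, the tight rank equations are spanned by those of a chain of sets.

**Concentration.** A *witness* for $F:\mathcal F\to\mathbb R$ assigns a vector $c(S)\ge0$ to each $S\in\mathcal F$, so that

$$F(S)-F(S')\le\sum_{a\in S\triangle S'}c_a(S)\qquad\text{for all }S,S'\in\mathcal F .$$

A constant witness is an ordinary Lipschitz condition. A random action $Y$ with mean $y$ is *$\ell$-concentrated* if, for every $F$, every witness $c$ and every $\lambda\ge0$,

$$\mathbb E\exp\Big(\lambda\big(F(Y)-\mathbb EF(Y)\big)-\ell\lambda^2V(Y)\Big)\le1,\qquad V(S):=\sum_a|S_a-y_a|\,c_a(S)^2.\tag{2}$$

**Lemma 1.** *Let $Y$ be $\ell$-concentrated. Then $\operatorname{Var}F(Y)\le2\ell\,\mathbb EV(Y)$. If the witness is a constant vector $c\in[0,1]^n$ and $v=\sum_ay_a(1-y_a)c_a^2$, then*

$$\mathbb E e^{\lambda(F-\mathbb EF)}\le e^{8\ell v\lambda^2}\quad\text{for }|\lambda|\le\tfrac1{4\ell},\qquad \Pr[|F-\mathbb EF|\ge t]\le2e^{-t^2/(8\ell(4v+t))}.$$

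The proof is in Appendix A.

**Log-concavity.** We use Prékopa's theorem [Pré73]: if $H(s,\theta)$ is jointly convex, then $s\mapsto\log\int e^{-H(s,\theta)}d\theta$ is concave.

## 3 Main algorithm

The basic scheme applies to any action set and any $x\in P$. First replace $\mathcal F$ by the vertices of the smallest face of $P$ containing $x$. Let $L$ be the linear space parallel to that face, and put

$$h(\theta)=\max_{S\in\mathcal F}\langle\theta,S-x\rangle,\qquad\theta\in L.$$

Since $x$ is relatively interior, $h$ grows linearly in every direction, and $e^{-h}$ is integrable.

> **Algorithm 1 (Wachspress rounding).** Draw $\theta\in L$ with density proportional to $e^{-h(\theta)}$. Output the almost surely unique $Y\in\mathcal F$ that maximizes $\langle\theta,Y\rangle$.

We have $\nabla h=Y-x$ almost everywhere and $\int\nabla e^{-h}=0$. Hence $\mathbb E[Y]=x$.

For matroid intersection, we first enlarge the instance.

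> **Algorithm 2.** Input: $M_1,M_2$, a point $x\in P_1\cap P_2$, and $\epsilon\in(0,\frac12]$.
>
> 1. Delete the atoms with $x_a=0$.
> 2. Give each remaining atom $a$ two *twins*. The twin $a'$ is parallel to $a$ in $M_1$ and is a coloop of $M_2$. The twin $a''$ is parallel to $a$ in $M_2$ and is a coloop of $M_1$.
> 3. Set $x^*_a=(1-\epsilon)x_a$ and $x^*_{a'}=x^*_{a''}=\epsilon x_a/2$.
> 4. Run Algorithm 1 on $x^*$ over the common independent sets of the enlarged matroids. Discard the twins from its output.

An atom and one twin have total mass $(1-\epsilon/2)x_a$. Therefore $x^*$ is interior to the enlarged polytope $P^*$, which is full-dimensional.

**Theorem 2.** *Algorithm 2 outputs a common independent set $Y$ with $\mathbb E[Y]=(1-\epsilon)x$ that is $(10/\epsilon)$-concentrated. In particular, (1) holds. For $\epsilon\le\frac14$, no scheme with these marginals is always $\ell$-concentrated with $\ell<1/(16\epsilon)$, even for bipartite matchings.*

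Talagrand's convex distance is $d_T(S,\mathcal B)=\max_{c\ge0,\|c\|_2\le1}\min_{S'\in\mathcal B}c(S\triangle S')$.

**Theorem 3.** *Let $\mathcal F$ be any action set with $|\mathcal F|\ge2$. Let $k$ be the maximum of $|S\triangle S'|$ over the edges $[S,S']$ of $P$. For every $x\in P$, the output of Algorithm 1 is $(k/2)$-concentrated, and*

$$\Pr[Y\in\mathcal B]\cdot\Pr[d_T(Y,\mathcal B)\ge t]\le e^{-t^2/(34k)}\qquad\text{for all nonempty }\mathcal B\subseteq\mathcal F,\ t\ge0.$$

*For some $x\in P$, no random action with mean $x$ is $\ell$-concentrated with $\ell<k/4$.*

Matroids have $k\le2$. The next theorem, proved in Appendix B, shows that even this case cannot be obtained from negative regression.

**Theorem 4.** *There are a binary matroid of rank $4$ and a point $x$ in its base polytope with the following property. For every random basis $Y$ with mean $x$, there is a set $K$ such that two atoms are positively correlated given $Y\subseteq K$.*

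Negative regression, stochastic covering and the Rayleigh property each forbid such a correlation.

**Running time of the algorithm.** The output depends only on the direction of $\theta$. Since $h$ is homogeneous, we may instead draw $\theta$ uniformly from the convex body $\{h\le1\}$. In Algorithm 2, a membership test is one weighted matroid intersection. The body lies between balls of radii $1/\sqrt{3n}$ and $2\sqrt{3n}/(\epsilon x_{\min})$, where $x_{\min}$ is the smallest positive coordinate of $x$.

Standard samplers [LV06] therefore reach total variation distance $\delta$ in time polynomial in $n$ and $\log(1/(\epsilon\delta x_{\min}))$. The theorems describe the exact distribution; the sampler changes each probability by at most $\delta$.

## 4 Proof of Theorem 2

**Proof overview.** We first reduce (2) to a bound on the expected gain from perturbing $\theta$, given the output. Given the output, $\theta$ is exponentially distributed on a cone described by exchange cycles. We show that on every face of this cone, a newly tight cycle has $O(1/\epsilon)$ "free" atoms on average. We then apply the perturbation one atom at a time, and pay only for atoms that lie on tight cycles.

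### 4.1 From stability to concentration

This subsection applies to Algorithm 1 on any action set. For $G:\mathcal F\to\mathbb R$, let

$$h_G(\theta)=\max_S\{\langle\theta,S-x\rangle-G(S)\},\qquad I(G)=\int_Le^{-h_G}.$$

The function $(s,\theta)\mapsto h_{sG}(\theta)$ is convex, so $\log I(sG)$ is concave in $s$. By dominated convergence, its derivative at $0$ is $\mathbb EG(Y)$. Hence

$$I(G)\le I(0)\,e^{\mathbb EG(Y)}.\tag{3}$$

We also have the identity

$$h_G=h-G(Y)+D,\qquad D:=\max_{S'}\{G(Y)-G(S')-\langle\theta,Y-S'\rangle\}.\tag{4}$$

For $S\in\mathcal F$ and $b\ge0$, write $\sigma_a=|S_a-x_a|$ and

$$D_b=\max_{S'}\{b(S\triangle S')-\langle\theta,S-S'\rangle\}.$$

**Lemma 5.** *If $\mathbb E[D_b\mid Y=S]\le\ell\sum_a\sigma_ab_a^2$ for all $S$ and all $b\ge0$, then $Y$ is $\ell$-concentrated.*

*Proof.* Take $G=\lambda F$. By (3) and (4), $\mathbb E\exp(G(Y)-\mathbb EG(Y)-D)\le1$. On the event $Y=S$ we have $D\le D_b$ with $b=\lambda c(S)$. Jensen's inequality, applied conditionally on $Y$, gives (2). ∎

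### 4.2 The exchange graph

From now on we work in the enlarged instance and fix its output $S$, so $\sigma_a=|S_a-x_a^*|$. Define a digraph on the atoms and one more node $o$.

- Each atom of $S$ has arcs to and from $o$.
- Let $v\notin S$. If $S+v$ is independent in $M_1$, the only in-neighbor of $v$ is $o$. Otherwise its in-neighbors are the other elements of the $M_1$-circuit in $S+v$.
- The out-neighbors of $v\notin S$ are defined in the same way from $M_2$.

Give atom $a$ the *cost* $\eta_a=(2S_a-1)\theta_a$, and give $o$ cost zero. Paths and cycles are directed and simple, and we identify each with its set of atoms.

**Lemma 6.** *$S$ maximizes $\langle\theta,\cdot\rangle$ if and only if $\eta$ lies in the cone $N=\{\eta:\eta(C)\ge0\text{ for every cycle }C\}$.*

*Proof.* It suffices to show that the vectors $z_C=\mathbf 1_{C\setminus S}-\mathbf 1_{C\cap S}$ generate the cone of feasible directions of $P^*$ at $S$.

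Pairing each atom of $C\setminus S$ with its predecessor writes $z_C$ as a sum of exchanges, insertions and deletions that are feasible in $M_1$. Pairing with successors does the same for $M_2$. By Edmonds' theorem, $z_C$ is a feasible direction.

Conversely, let $S'$ be a common independent set. In each matroid, Hall's theorem matches the atoms of $S'\setminus S$ spanned by $S$ to distinct atoms of $S\setminus S'$ on their circuits. Join the unmatched atoms to $o$. Every atom of $S\triangle S'$ now has one incoming and one outgoing arc, so $S'-S$ is a sum of vectors $z_C$. ∎

Thus, given the output $S$, the vector $\eta$ has density proportional to $e^{-\langle\sigma,\eta\rangle}$ on $N$. The following properties are immediate from the construction.

- **(T1)** A twin on a cycle is next to $o$ on that cycle. Hence a cycle contains at most two twins.
- **(T2)** If an original atom $v\notin S$ has a twin in $S$, every cycle through $v$ contains that twin.
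- **(T3)** Suppose $v,v',v''\notin S$. Then $v'$ has the same in-neighbors as $v$, and its only out-neighbor is $o$. Likewise $v''$ has the same out-neighbors as $v$, and its only in-neighbor is $o$. Moreover $\sigma_v=\rho\sigma_{v'}=\rho\sigma_{v''}$, where $\rho=2(1-\epsilon)/\epsilon$.

### 4.3 Faces of the cone

Let $\Phi$ be a face of $N$. A cycle is *tight* on $\Phi$ if its cost vanishes on all of $\Phi$. Let $Z(\Phi)$ be the set of atoms on tight cycles. Let $\pi_\Phi$ be the probability measure on $\Phi$ with density proportional to $e^{-\langle\sigma,\eta\rangle}$, with respect to Lebesgue measure on its span. For $a\notin Z(\Phi)$, the unit vector $e_a$ lies in $\Phi$.

For a facet $\Psi$ of $\Phi$, put $\Delta_\Psi=Z(\Psi)\setminus Z(\Phi)$. The cycles that are tight on $\Psi$ but not on $\Phi$ define proportional functionals on the span of $\Phi$. Evaluating them at the vectors $e_a$ shows that each such cycle $C$ satisfies

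$$C\setminus Z(\Phi)=\Delta_\Psi.\tag{5}$$

**Lemma 7.** *There are numbers $q_\Psi\ge0$, one for each facet of $\Phi$, such that the following holds for every $a\notin Z(\Phi)$. Draw $\eta\sim\pi_\Phi$ and write $\eta=\zeta+g\,e_a$, with $g$ maximal subject to $\zeta\in\Phi$. Then $g$ is exponential with rate $\sigma_a$ and independent of $\zeta$, and $\zeta$ has law*

$$\frac1{\sigma_a}\sum_{\Psi:\,a\in\Delta_\Psi}q_\Psi\,\pi_\Psi .$$

*Proof.* The sets $\Psi+\mathbb R_{\ge0}e_a$ with $a\in\Delta_\Psi$ tile $\Phi$ up to null sets. On each tile, the Jacobian of $(\zeta,g)\mapsto\zeta+ge_a$ is the distance from $e_a$ to the span of $\Psi$. By (5), this distance is the same for all $a\in\Delta_\Psi$. The density factors as $e^{-\langle\sigma,\zeta\rangle}e^{-\sigma_ag}$, and the claim follows. ∎

Call an original atom $v$ *free* on $\Phi$ if none of $v,v',v''$ lies in $S\cup Z(\Phi)$. The next lemma is the main estimate.

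**Lemma 8.** *Let $a\notin Z(\Phi)$. Choose a facet $\Psi$ with $a\in\Delta_\Psi$, with probability $q_\Psi/\sigma_a$. The expected number of free atoms in $\Delta_\Psi$ is at most $1+2\rho$.*

*Proof.* Let $q(a,v)=\sum_{\Psi:\,a,v\in\Delta_\Psi}q_\Psi$ and $\pi=\pi_\Phi$. Sums over $v$ below range over free atoms other than $a$. We must show that $\sum_vq(a,v)\le2\rho\sigma_a$.

Every atom has a path to $o$. Write $a\leadsto v$ if some cheapest path from $a$ to $o$ contains $v$. Since no cycle is negative, walks are no cheaper than paths.

*Step 1: two atoms on a zero-cost cycle are comparable.* Suppose $\eta\in N$ and $\eta(C)=0$. Take a cheapest path from an atom of $C$ to $o$. Let $u$ be its last node on the cycle, possibly $o$, and let $R$ be its remainder from $u$.

Starting at any atom $w\in C$, follow $C$ to $u$ and then follow $R$. This is a cheapest path from $w$. Indeed, a cheaper one, preceded by the part of $C$ from $u$ to $w$, would give a walk from $u$ of cost less than $\eta(C)+\eta(R)=\eta(R)$. Therefore any two atoms $a,v\in C$ satisfy $a\leadsto v$ or $v\leadsto a$.

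The event $a\leadsto v$ does not depend on $\eta_a$. So Lemma 7 gives

$$\sigma_a\pi(a\leadsto v)=\sum_{\Psi:\,a\in\Delta_\Psi}q_\Psi\pi_\Psi(a\leadsto v).$$

Add the same identity with $a$ and $v$ exchanged. If $a,v\in\Delta_\Psi$, they lie on a common tight cycle by (5). Hence

$$q(a,v)\le\sigma_v\,\pi(v\leadsto a)+\sigma_a\,\pi(a\leadsto v).\tag{6}$$

*Step 2: the first term of (6).* Suppose $v\leadsto a$. By (T3), replacing $v$ by $v''$ in that path and adding the arc from $o$ gives a cheapest cycle through $v''$. This cycle contains $a$, and it becomes tight when $\eta_{v''}$ is lowered to the boundary of $\Phi$. Lemma 7, applied to $v''$, yields $\sigma_{v''}\pi(v\leadsto a)\le q(v'',a)$.

A cycle contains at most one of these atoms $v''$, since each must follow $o$. Thus

$$\sum_v\sigma_v\,\pi(v\leadsto a)\le\rho\sum_vq(v'',a)\le\rho\,\sigma_a.$$

*Step 3: the second term of (6).* We claim that

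$$\pi(a\leadsto v)\le\rho\,\pi(a\leadsto v').\tag{7}$$

We may assume that some path from $a$ reaches $v$ before $o$, as otherwise the left side is zero. Condition on all costs except $\eta_v$ and $\eta_{v'}$.

By (T3), a path to $o$ or a cycle that contains both $v$ and $v'$ splits into two parts: a cycle through $v$, and a path or cycle through $v'$. So the constraints involving both variables are redundant, and the pair $(\eta_v,\eta_{v'})$ ranges over a quadrant. Its coordinates are independent shifted exponentials with rates $\sigma_v$ and $\sigma_{v'}$.

Among paths that avoid $v$ and $v'$, define three minimum costs:

- $\tau$, from $a$ to $o$;
- $p$, from $a$ to an in-neighbor of $v$, avoiding $o$;
- $d$, from an out-neighbor of $v$ to $o$.

Put $\alpha=\eta_v+d$ and $\alpha'=\eta_{v'}$. The cheapest path from $a$ costs $\min(\tau,p+\alpha,p+\alpha')$. Almost surely every cycle through $v$ has positive cost, so no cheapest path contains both $v$ and $v'$. Consequently,

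$$a\leadsto v\ \Longrightarrow\ \alpha\le\min(\alpha',\tau-p),\qquad\qquad \alpha'<\min(\alpha,\tau-p)\ \Longrightarrow\ a\leadsto v'.$$

Let $A$ and $A'$ be the lowest possible values of $\alpha$ and $\alpha'$. When $\alpha'=A'$, some cycle through $v'$ that avoids $v$ has cost zero. Replace $v'$ in it by $v$ followed by the path of cost $d$. The resulting closed walk costs $\alpha-A'$, so $A\ge A'$.

With $J(t)=\Pr[\alpha>t]\Pr[\alpha'>t]$, we obtain

$$\Pr[\alpha\le\min(\alpha',\tau-p)]=\sigma_v\!\int_{A\le t\le\tau-p}\!\!J\;\le\;\rho\,\sigma_{v'}\!\int_{A'\le t\le\tau-p}\!\!J=\rho\Pr[\alpha'<\min(\alpha,\tau-p)].$$

This proves (7).

At almost every point of $\Phi$, paths of equal cost define the same functional on its span, and so they agree outside $Z(\Phi)$. A path contains at most one of the atoms $v'$, since each must precede $o$. Hence $\sum_v\pi(a\leadsto v')\le1$, and (7) gives $\sum_v\sigma_a\pi(a\leadsto v)\le\rho\sigma_a$. Summing (6) completes the proof. ∎

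Lemma 8 does not count atoms of $S$. These are controlled by dimension.

**Lemma 9.** *If $\Phi$ has codimension $m$ and $Z=Z(\Phi)$, then $|Z|\le m+2|Z\setminus S|$.*

*Proof.* Let $Q\ni S$ be the face of $P^*$ whose normal cone corresponds to $\Phi$. It has dimension $m$. By the proof of Lemma 6, its feasible directions at $S$ are generated by the tight cycles. Thus $Z$ is exactly the set of coordinates that vary on $Q$.

Fix the coordinates outside $Z$. The affine hull of $Q$ is then cut out by the rank equations of two chains. Taking differences, each chain gives equations $y(B)=\text{const}$ for disjoint nonempty blocks $B\subseteq Z$.

No block lies inside $S$, since its coordinates would then equal $1$ throughout $Q$. So each chain gives at most $|Z\setminus S|$ equations, and $m\ge|Z|-2|Z\setminus S|$. ∎

### 4.4 Putting it all together

Fix $b\ge0$. Number the atoms so that $b_1\ge b_2\ge\cdots$, and append a final zero to this sequence. Start from $\eta\sim\pi_N$ and $\Phi_0=N$. Step $a$ of the following process changes only coordinate $a$.

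- If $a\in Z(\Phi_{a-1})$, do nothing.
- Otherwise lower coordinate $a$ by $b_a$, stopping early if the point reaches a facet $\Psi$ of $\Phi_{a-1}$. Call this a *hit*, and set $\Phi_a=\Psi$.

If there is no hit, set $\Phi_a=\Phi_{a-1}$.

By Lemma 7 and memorylessness, the current point has law $\pi_{\Phi_a}$ given $\Phi_0,\dots,\Phi_a$. A hit at step $a$ has conditional probability at most $\sigma_ab_a$. Given a hit, the facet is distributed as in Lemma 8.

Let $Z_j=Z(\Phi_j)$. Let $m_j$ be the number of hits in the first $j$ steps, which is the codimension of $\Phi_j$. Let $f_j$ count the atoms of $Z_j$ that were free just before they joined it. Lemma 8 gives $\mathbb Ef_j\le(1+2\rho)\,\mathbb Em_j$.

By (5) and (T1), $Z_j$ contains at most $2m_j$ twins. By (T2), each original atom of $Z_j\setminus S$ is counted by $f_j$ or has a twin in $Z_j$. Hence $|Z_j\setminus S|\le4m_j+f_j$. Lemma 9 now gives

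$$\mathbb E|Z_j|\le9\,\mathbb Em_j+2\,\mathbb Ef_j\le\Big(3+\frac8\epsilon\Big)\mathbb Em_j\le\frac{10}\epsilon\sum_{a\le j}\sigma_ab_a.\tag{8}$$

The final point $\eta'$ lies in $N$, so $\eta'(S\triangle S')\ge0$ for every $S'$. Also $\eta'\le\eta$, and $\eta'_a=\eta_a-b_a$ unless $a\in Z_a$. Therefore

$$D_b=\max_{S'}\,(b-\eta)(S\triangle S')\le\sum_ab_a\mathbf 1[a\in Z_a]\le\sum_j(b_j-b_{j+1})\,|Z_j|.$$

Take expectations and use (8). Summation by parts gives $\mathbb E[D_b\mid Y=S]\le\frac{10}\epsilon\sum_a\sigma_ab_a^2$.

By Lemma 5, the enlarged output is $(10/\epsilon)$-concentrated. A function of the original atoms has a witness that vanishes on twins, so discarding the twins preserves (2).

**The lower bound.** Take a cycle with $2m$ edges, where $m=\lfloor1/(2\epsilon)\rfloor$, and let $x\equiv\frac12$. A random matching with mean $(1-\epsilon)x$ satisfies $\mathbb E[m-|Y|]\le\frac12$. So it is perfect with probability at least $\frac12$.

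Let $F$ be the number of odd-numbered edges minus the number of even-numbered edges, with witness $c\equiv1$. Then $\mathbb EF=0$, $\operatorname{Var}F\ge m^2/2$ and $\mathbb EV\le m$. Lemma 1 forces $\ell\ge m/4\ge1/(16\epsilon)$. ∎

## 5 Proof of Theorem 3

Passing to the face that contains $x$ does not increase $k$. Ignore the coordinates that are constant on that face. We use two observations.

*Edges suffice.* For vertices $S$ and $S'$, the vector $S'-S$ is a nonnegative combination of vectors $T-S$, where $T$ is adjacent to $S$. For any vector $w$, the quantity $w(S\triangle S')$ is linear in $S'-S$. So an inequality $\langle\theta,S-T\rangle\ge w(S\triangle T)$ for all neighbors $T$ extends to all vertices.

*Gaps are exponential.* Fix $G$. Draw $\theta$ with density proportional to $e^{-h_G}$, conditioned on $S$ attaining the maximum in $h_G$. Define

$$\operatorname{slack}(S')=\langle\theta,S-S'\rangle-G(S)+G(S')\ge0,\qquad g_a=\min_{S':\,a\in S\triangle S'}\operatorname{slack}(S').$$

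Let $u_a$ be the projection of $(2S_a-1)e_a$ onto $L$. Adding $tu_a$ to $\theta$ raises by $t$ exactly the slacks with $a\in S\triangle S'$, and multiplies the density by $e^{-\sigma_at}$. Hence $g_a$ is exponential with rate $\sigma_a$ and independent of $\theta-g_au_a$.

**Concentration.** Take $G=0$. Every neighbor $T$ satisfies $\operatorname{slack}(T)\ge g(S\triangle T)/k$, and therefore so does every vertex. Thus $D_b\le\sum_a(b_a-g_a/k)^+$. The expectation of this sum is at most $\frac k2\sum_a\sigma_ab_a^2$, and Lemma 5 applies.

**Lower tails.** Let $F$ have a witness with $\|c(S)\|_2\le1$ for all $S$, and take $G=-\lambda F$ with $\lambda\ge0$. By (3) and (4),

$$\mathbb Ee^{G(Y)}=\frac{I(G)}{I(0)}\,\mathbb E_G\,e^{D}\le e^{\mathbb EG(Y)}\,\mathbb E_G\,e^{D},\tag{9}$$

where $\mathbb E_G$ refers to the density proportional to $e^{-h_G}$. Condition on the maximizer $S$ of $h_G$, and put $b=2\lambda c(S)$. The set $Y$ still denotes the maximizer of $\langle\theta,\cdot\rangle$, so $D\le b(S\triangle Y)/2$.

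Call $a$ *heavy* if $kb_a>1$. Process the other atoms in decreasing order of $b_a$, moving $\theta$ along $u_a$. If the current gap $g_a$ is at least $b_a$, lower it by $b_a$. Otherwise *mark* $a$ and redraw its gap from the exponential law.

By memorylessness, each step preserves the law of $\theta$ and leaves it independent of the marks so far. So the marks are independent, and $a$ is marked with probability at most $b_a$.

Set $\beta_a=b_a$ for heavy atoms, $\beta_a=kb_a$ for marked atoms, and $\beta_a=0$ otherwise. Consider a neighbor $T$ and let $\Delta=S\triangle T$. Its slack stays nonnegative while the atoms of $\Delta$ before the first marked one are processed. The remaining non-heavy atoms of $\Delta$ have total $b$-weight at most $k$ times that of the first marked one. Hence the original slack is at least $b(\Delta)-\beta(\Delta)$.

Since $G(T)-G(S)\le b(\Delta)/2$, it follows that

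$$\langle\theta,S-T\rangle\ge(b/2-\beta)(S\triangle T).$$

This extends to $T=Y$, where the left side is at most $0$. Therefore $D\le\sum_a\beta_a$, and

$$\mathbb E_G[e^D\mid S]\le\exp\Big(\sum_{a\text{ heavy}}kb_a^2+\sum_{a\text{ not heavy}}b_a(e^{kb_a}-1)\Big)\le e^{2k\|b\|_2^2}\le e^{8k\lambda^2}.$$

By (9), $\Pr[F\le\mathbb EF-t]\le e^{-t^2/(32k)}$. By (2), $\Pr[F\ge\mathbb EF+t]\le e^{-t^2/(2k)}$.

**Convex distance.** For $F=d_T(\cdot,\mathcal B)$, the maximizing vector at $S$ is a witness of norm at most one. Let $\mu=\mathbb EF$. The product in the theorem is at most

$$\exp\Big(-\frac{\mu^2}{32k}-\frac{((t-\mu)^+)^2}{2k}\Big)\le e^{-t^2/(34k)}.$$

**The lower bound.** Let $x$ be the midpoint of a longest edge $[S,T]$. Every rounding of $x$ is uniform on $\{S,T\}$. For $F(Y)=|Y\triangle S|$ and $c\equiv1$, we have $\operatorname{Var}F=k^2/4$ and $\mathbb EV=k/2$. Lemma 1 gives $\ell\ge k/4$. ∎

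## 6 Applications and special cases

Theorem 2 covers bipartite $b$-matchings, branchings in digraphs, and forests with color quotas. Throughout this section, $\ell=10/\epsilon$.

**Repeated rounding.** The analysis in [SS18] needs concentration across rounds and atoms simultaneously. Suppose that in round $t$ a point $x_t$ and a function $F_t$ with constant witness $c_t\in[0,1]^n$ are chosen from the history. Let $Y_t$ be the output of Algorithm 2 on $x_t$, and assume that $\sum_{t,a}x_{t,a}c_{t,a}^2\le W$ always. Multiplying the conditional moment bounds of Lemma 1 gives

$$\Pr\Big[\Big|\sum_t\big(F_t(Y_t)-\mathbb E[F_t(Y_t)\mid\text{history}]\big)\Big|\ge s\Big]\le2e^{-s^2/(8\ell(4W+s))}.$$

The action may therefore be a matching of ads to slots, and the tracked quantity may be non-additive, such as the number of distinct advertisers shown.

**Submodular statistics.** Let $F$ be monotone and submodular, with $F(\emptyset)=0$ and marginal values at most $1$. For $a\in S$, let $c_a(S)$ be its marginal value when $S$ is built in a fixed order. Set $c_a(S)=0$ for $a\notin S$. This is a witness, and $V\le F$. With $\mu=\mathbb EF(Y)$, Lemma 1 and inequality (2) at $\lambda=t/(2\ell(\mu+t))$ give

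$$\operatorname{Var}F(Y)\le\frac{20\mu}\epsilon,\qquad\Pr[F(Y)\ge\mu+t]\le\exp\Big(-\frac{\epsilon t^2}{40(\mu+t)}\Big).$$

**Convex statistics.** Let $F$ be convex and $1$-Lipschitz in the Euclidean norm. An example is the operator norm of a matrix whose entries are the coordinates of $Y-\mathbb E[Y]$. The absolute values of a subgradient form a witness with $V\le1$. Hence $\operatorname{Var}F(Y)\le20/\epsilon$ and $\Pr[F\ge\mathbb EF+t]\le e^{-\epsilon t^2/40}$.

## References

- [AAM+26] M. Adamczyk, S. Arndt, B. Moseley, K. Pruhs, M. Zlatin. Matroid contention resolution with concentration. arXiv:2607.09268.
- [AMP+26] S. Arndt, B. Moseley, K. Pruhs, C. Swamy, M. Zlatin. Approximation algorithms for matroid-intersection coloring with applications to Rota's basis conjecture. arXiv:2604.03735.
- [AP21] R. Adamczak, B. Polaczyk. Concentration inequalities for some negatively dependent binary random variables. arXiv:2108.12636.
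- [Ban19] N. Bansal. On a generalization of iterated and randomized rounding. STOC 2019.
- [BG10] P. Brändén, R. González D'León. On the half-plane property and the Tutte group of a matroid. JCTB, 2010.
- [BL00] S. Bobkov, M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. GAFA, 2000.
- [CGM21] M. Cryan, H. Guo, G. Mousa. Modified log-Sobolev inequalities for strongly log-concave distributions. Ann. Probab., 2021.
- [CVZ10] C. Chekuri, J. Vondrák, R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. FOCS 2010.
- [CVZ11] C. Chekuri, J. Vondrák, R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. SODA 2011.
- [DLL+23] S. Duppala, G. Li, J. Luque, A. Srinivasan, R. Valieva. Concentration of submodular functions and read-k families under negative dependence. arXiv:2309.05554.
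- [GV18] K. Garbe, J. Vondrák. Concentration of Lipschitz functions of negatively dependent variables. arXiv:1804.10084.
- [HO14] N. Harvey, N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. SODA 2014.
- [Izm10] I. Izmestiev. The Colin de Verdière number and graphs of polytopes. Israel J. Math., 2010.
- [JSWD05] T. Ju, S. Schaefer, J. Warren, M. Desbrun. A geometric construction of coordinates for convex polyhedra using polar duals. SGP 2005.
- [KK97] J. Kahn, P. M. Kayll. On the stochastic independence properties of hard-core distributions. Combinatorica, 1997.
- [LRS11] L. C. Lau, R. Ravi, M. Singh. *Iterative Methods in Combinatorial Optimization.* 2011.
- [LV06] L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS 2006.
- [Mau91] B. Maurey. Some deviation inequalities. GAFA, 1991.
- [NPS21] R. Niazadeh, R. Paes Leme, J. Schneider. Combinatorial Bernoulli factories. arXiv:2011.03865.
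- [PP14] R. Pemantle, Y. Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. CPC, 2014.
- [Pré73] A. Prékopa. On logarithmic concave measures and functions. Acta Sci. Math., 1973.
- [QS22] F. Qiu, S. Singla. Submodular dominance and applications. arXiv:2207.04957.
- [Sam67] M. Sampford. On sampling without replacement with unequal probabilities of selection. Biometrika, 1967.
- [Sch03] A. Schrijver. *Combinatorial Optimization.* 2003.
- [SS18] K. A. Sankararaman, A. Slivkins. Combinatorial semi-bandits with knapsacks. AISTATS 2018.
- [SW75] P. Seymour, D. Welsh. Combinatorial applications of an inequality from statistical mechanics. Math. Proc. Camb. Phil. Soc., 1975.
- [War96] J. Warren. Barycentric coordinates for convex polytopes. Adv. Comput. Math., 1996.

## Appendix A: Proof of Lemma 1

Expanding (2) to second order at $\lambda=0$ gives the variance bound.

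Now let $c\in[0,1]^n$ be constant, so that $\mathbb EV=2v$. The function $V$ has the witness $|S_a-y_a|c_a^2$, whose own variance term is at most $V(S)$. Applying (2) to $V$ gives $\mathbb Ee^{sV/2}\le e^{2sv}$ for $0\le s\le1/(2\ell)$.

By Cauchy–Schwarz and (2) at $2\lambda$,

$$\mathbb Ee^{\lambda(F-\mathbb EF)}\le\big(\mathbb Ee^{4\ell\lambda^2V}\big)^{1/2}\le e^{8\ell v\lambda^2}\qquad\text{for }0\le\lambda\le\tfrac1{4\ell}.$$

The same holds for $-F$. Markov's inequality with $\lambda=t/(16\ell v+4\ell t)$ gives the tail bound. ∎

## Appendix B: Proof of Theorem 4

We use the matroid $S_8$ of [SW75]. The rigidity of its weights below is in the spirit of [BG10].

Let $u_0,\dots,u_3$ be a basis of $\mathbb F_2^4$. The elements are $e=u_0$, $f=u_1+u_2+u_3$, and three *legs* $\{a_i,b_i\}=\{u_i,u_0+u_i\}$. A *transversal* takes one element from each leg. It is *odd* if it has an odd number of the $b_i$. The bases are of five types:

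1. $e$ and a transversal;
2. one full leg, and one element from each other leg;
3. $e$, $f$, and one element from each of two legs;
4. $f$, one full leg, and one element from another leg;
5. $f$ and an odd transversal.

Let $x^0_e=0.9$ and $x^0_f=0.1$, and let $x^0$ equal $\frac12$ on the legs. This point is a mixture of bases of types 1 and 5. Replace each element by $m$ parallel copies and split its mass equally among them. Suppose that for every $m$ some rounding has no positive correlation under any conditioning $Y\subseteq K$. We derive a contradiction.

**Passing to a limit.** Let $p_m$ be the generating polynomial of the induced distribution on the bases of $S_8$. Fix $z\in(0,1]^8$, and put each copy of element $i$ in $K$ independently with probability $z_i$. For $|J|\le2$, let

$$X_J=\Pr[\,Y\subseteq K\text{ and }Y\text{ contains a copy of each element of }J\mid K\,].$$

Summing the assumed inequalities over copies gives $X_\emptyset X_{\{i,j\}}\le X_{\{i\}}X_{\{j\}}$. Changing one atom of $K$ changes $X_J$ by at most $1/m$, so $\operatorname{Var}X_J=O(1/m)$. Its mean is $z^J\partial_Jp_m(z)$.

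Hence a subsequential limit $p$ of the $p_m$ has marginals $x^0$ and satisfies $\partial_i\partial_j\log p\le0$ for $i\ne j$. By homogeneity this holds for all positive $z$. That is, $p$ is *Rayleigh*.

**Two rules.** The highest- or lowest-degree part of a Rayleigh polynomial in any set of variables is Rayleigh, by rescaling and taking a limit.

If a Rayleigh polynomial is homogeneous in the variables of a set $A$, it factors across $A$ and its complement. Indeed, Euler's identity gives $\sum_{i\in A}z_i\partial_i\partial_j\log p=0$ for $j\notin A$, so every term vanishes.

These rules imply a *square identity* for the coefficients $w$ of $p$. If all four sets $J+s_i+t_j$ with $i,j\in\{1,2\}$ are bases and $J+s_1+s_2$ is not, then

$$w(J+s_1+t_1)\,w(J+s_2+t_2)=w(J+s_1+t_2)\,w(J+s_2+t_1).$$

**Determining the weights.** Type 1 has probability at least $0.8$, so every leg element occurs in it. Its polynomial factors over the leg elements' three pairs. After rescaling the variables, every basis of type 1 has weight $1$.

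Among the terms without $f$, take those of lowest degree in the legs other than $i$. They factor, so all type 2 bases with leg $i$ full have a common weight $q_i$. Among the terms with $e$, take those of highest degree in the same legs. They show that all type 3 bases with leg $i$ empty have a common weight $r_i$.

Apply the square identity to the pairs $\{e,b_i\}$ and $\{a_j,f\}$. It shows that a type 4 basis with leg $i$ full and leg $j$ empty has weight $q_ir_j$.

Next take a type 5 basis. Let $t$ be its element in leg $i$, and let $\bar t$ be the other element of that leg. The pairs $\{f,\bar t\}$ and $\{e,t\}$ show that its weight is $q_ir_i$. So this product is a constant $\kappa$, independent of $i$.

**The contradiction.** At $z=\mathbf 1$, the Rayleigh inequality for $e$ and $f$ reads

$$\Big(4\sum_iq_i\Big)\Big(4\sum_jr_j\Big)\le8\Big(2\sum_{i\ne j}q_ir_j+4\kappa\Big).$$

This says $48\kappa\le32\kappa$, so $\kappa=0$. Each leg is therefore never full or never empty. Its expected size under the original weights is $1$, so it is neither. Only type 1 remains, which contradicts $x^0_f>0$. ∎
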